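\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Empty Intervals, Order Statistics and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a base $B>1$ and draw $N$ independent points from a density $f$. Miller and Nigrini showed, for sufficiently smooth $f$, that the digits of the differences between adjacent order statistics are governed by the digits of a standard exponential variable. We give a short proof of their theorems, with convergence in probability. It rests on the observation that empty intervals starting at different sample points are disjoint, which bounds the variance of their number for every $f$. For an arbitrary density, the digits of the $N-1$ normalized differences converge to exponential behavior, and those of the un-normalized differences converge to Benford's Law if and only if $f(X)$ is Benford, where $X$ has density $f$. A prescribed block of $N^\delta$ consecutive differences, $0<\delta<1$, converges to shifted exponential behavior if it lies where $f$ is uniformly continuous and bounded away from zero. We also rederive the Fourier expansion describing exponential behavior, correcting two signs and one side condition in its statement.
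\end{abstract}

\maketitle

\section{Introduction}

Benford's Law, which goes back to Newcomb \cite{New} and Benford \cite{Ben}, assigns probability $\log_{10}(1+1/d)$ to the leading decimal digit $d$. More generally, a positive random variable $Y$ is \textbf{Benford base $B$} if $\log_B Y \bmod 1$ is uniformly distributed (see \cite{Dia}). Engel and Leuenberger \cite{EL} proved by Fourier analysis that an exponential variable misses the decimal law by at most $.03$; for bounds by another method see \cite{DL}.

Miller and Nigrini \cite{MN} found the same near miss in the differences between adjacent order statistics, and turned it into a test of data integrity \cite{NM}. Their proof cuts the line into $N^{1-\delta}$ bins and expands the density in a Taylor series on each. It then conditions on the number of points in a bin, controls all these numbers at once by a non-uniform Berry--Esseen estimate, and reassembles the bins.

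We replace these steps by one count. Attach to each sample point a window extending to its right. The difference starting at that point is longer than the window exactly when the window is empty. Two empty windows cannot overlap, and so the inequality $1-u-v\le(1-u)(1-v)$ shows that the number of empty windows has variance at most $3N$, whatever the density and the window lengths (Lemma \ref{lem:windows}). The limit of the mean is read off from $F'=f$, and Chebyshev's inequality finishes the argument.

The limit laws for the differences themselves are not new. Weiss \cite{We} found the limiting empirical distribution for bounded densities on a finite interval with finitely many discontinuities, and Pyke \cite{Py} surveys the classical theory, which transfers results from uniform spacings by the quantile transformation. Penrose and Yukich \cite{PY} obtain weak laws for general densities by stabilization and coupling with Poisson processes; see \cite{BPY} for weighted spacings. What we offer is a shorter route. To treat all $N-1$ differences we need no preliminary uniform case, no approximation of $f$ and no coupling, and we use none of the results just cited.

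Our ingredients are familiar. Conditioning on one point to find the mean is standard for nearest neighbor statistics (see, for example, \cite{BB}), and the inequality above is the usual way to see that empty boxes in an occupancy problem are negatively correlated. For blocks chosen by rank we use the classical joint law of uniform spacings \cite{DN}, as \cite{NBZ} does for blocks of fixed length.

\subsection{Definitions}

Throughout, $B>1$ is fixed and $\zeta$ is a standard exponential variable, so $\Prob(\zeta>s)=e^{-s}$ for $s\ge0$. As in \cite{MN}, $\mathcal{E}(x)$ is a quantity of absolute value at most $x$. We compare the digits of two positive random variables by
\begin{equation}
d(Y,Z)\ =\ \sup_J \big|\Prob(\log_B Y \bmod 1\in J)-\Prob(\log_B Z \bmod 1\in J)\big|,
\end{equation}
where $J$ runs over the arcs of $\R/\Z$. A finite list of positive numbers is identified with a uniformly chosen entry. The digits of a sequence of random lists $Y_N$ \emph{converge} to those of $Z$ if $d(Y_N,Z)\to0$ in probability. If $Z$ is Benford, we say that they converge to Benford's Law.

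Our theorems carry the same numbers as their counterparts in the arXiv version of \cite{MN}. The first describes the digits of $\zeta$.

\begin{thm}\label{thm:exp}
Let $F_B(b)=\Prob(\log_B\zeta \bmod 1\in[0,b])$ and $\gamma_m=\Gamma(1+2\pi i m/\log B)$. For $b\in[0,1]$,
\begin{equation}\label{eq:series}
F_B'(b)\ =\ 1+2\sum_{m=1}^\infty \operatorname{Re}\left(e^{-2\pi i mb}\gamma_m\right).
\end{equation}
Let $M\ge1$, $c_1>0$ and $c_2<\pi^2$ satisfy
\begin{equation}\label{eq:c1c2}
1-e^{-4\pi^2m/\log B}\ \ge\ c_1^{-2},\qquad m/\log B\ \le\ e^{2c_2m/\log B}\qquad (m\ge M),
\end{equation}
and put $\lambda=(\pi^2-c_2)/\log B$. Discarding the terms $m\ge M$ in \eqref{eq:series} causes an error of at most $4\pi c_1e^{-\lambda M}/(1-e^{-\lambda})$. In particular, the error is
\begin{equation}\label{eq:tail}
\mathcal{E}\big(4\sqrt2\,\pi c_1e^{-\lambda M}\big)\qquad\text{if}\qquad 1-e^{-\lambda}\ \ge\ 1/\sqrt2.
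\end{equation}
For $B\in[e,10]$ all these conditions hold with $c_1=\sqrt2$ and $c_2=1/5$. For $[a,b]\subset[0,1]$,
\begin{align}
\Prob(\log\zeta \bmod 1\in[a,b])\ &=\ b-a+\frac{2r}{\pi}\sin(\theta-\pi(a+b))\sin(\pi(b-a))\nonumber\\
&\qquad+\mathcal{E}(6.32\cdot10^{-7}),\label{eq:basee}\\
\Prob(\log_{10}\zeta \bmod 1\in[a,b])\ &=\ b-a+\frac{2r_1}{\pi}\sin(\pi(a+b)+\theta_1)\sin(\pi(b-a))\nonumber\\
&\qquad-\frac{r_2}{\pi}\sin(2\pi(a+b)+\theta_2)\sin(2\pi(b-a))\nonumber\\
&\qquad+\mathcal{E}(8.5\cdot10^{-5}),\label{eq:baseten}
\end{align}
where $r\approx0.000324986$, $\theta\approx1.32427186$, $r_1\approx0.0569573$, $\theta_1\approx0.805589$, $r_2\approx0.0011080$ and $\theta_2\approx0.1384410$.
\end{thm}

The expansion is due to Engel and Leuenberger \cite{EL}, and is proved in \cite{MN} by termwise differentiation and Poisson Summation. Neither step is needed, because the $\gamma_m$ are the Fourier coefficients of $\log_B\zeta \bmod 1$ by the definition of $\Gamma$. This is the standard way to reduce a distribution modulo $1$, and we claim no novelty for it.

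The statement in \cite{MN} has the opposite signs on $\pi(a+b)$ in \eqref{eq:basee} and on $\theta_1$ in \eqref{eq:baseten}, and it has $1-e^{-\lambda M}$ in the side condition of \eqref{eq:tail}. Appendix \ref{app:corr} shows that all three must be changed.

\begin{defi}[Exponential and Shifted Exponential Behavior, after \cite{MN}]
The digits of the lists $Y_N$ converge to \emph{exponential behavior} if they converge to those of $\zeta$. They converge to \emph{shifted exponential behavior with scale $C_N>0$} if the digits of $C_NY_N$ converge to those of $\zeta$. The logarithms of $Y_N$ modulo $1$ are then asymptotically distributed as $\log_B\zeta-\log_BC_N$.
\end{defi}

\subsection{Results for Differences of Order Statistics}

Let $X,X_1,\dots,X_N$ have density $f$ and distribution function $F$, and be independent of each other and of $\zeta$. Write $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. The sample points $X_1,\dots,X_N$ are almost surely distinct. We sort them as $X_{1:N}<\dots<X_{N:N}$ and set
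\begin{equation}
D_i\ =\ X_{i+1:N}-X_{i:N}\qquad(1\le i\le N-1).
\end{equation}
Limits are taken as $N\to\infty$.

\begin{thm}[Differences of a Uniform Sample]\label{thm:unif}
If $f$ is the uniform density on $[0,L]$, then the digits of $D_1,\dots,D_{N-1}$ converge to shifted exponential behavior with scale $N/L$.
\end{thm}

For other densities the scale varies from place to place, so we first look at short blocks. A block may be specified by its position or by its ranks.

\begin{thm}[Blocks of Consecutive Differences]\label{thm:block}
Suppose that $f$ is uniformly continuous and $f\ge c>0$ on a set $R\subset\R$.
\begin{enumerate}
\item Let $[a_N,b_N]\subset R$ be non-random intervals whose masses $p_N=F(b_N)-F(a_N)$ satisfy $p_N\to0$ and $Np_N\to\infty$. The digits of the differences between adjacent sample points in $[a_N,b_N]$ converge to shifted exponential behavior with scale $Nf(a_N)$.
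\item Let $k=k_N$ and $n=n_N$ be non-random positive integers with $k+n\le N$, $n\to\infty$ and $n/N\to0$. The digits of $D_k,\dots,D_{k+n-1}$ converge to shifted exponential behavior with scale $Nf(X_{k:N})$, provided that $[X_{k:N},X_{k+n:N}]\subset R$. That is, for each $\eta>0$, the probability that this inclusion holds and the scaled block is at distance $d>\eta$ from $\zeta$ tends to $0$.
\end{enumerate}
\end{thm}

Taking $p_N=N^{\delta-1}$ or $n=\lfloor N^\delta\rfloor$ gives Theorem 1.4 of \cite{MN}. There $f$ has bounded first and second derivatives, and the requirement that $f$ be non-zero is made precise, in \S2 of that paper, as $f>c>0$. Remark \ref{rek:zero} shows that mere positivity is not enough.

\begin{thm}[Benford Behavior of All the Differences]\label{thm:all}
For any density $f$, the digits of $ND_1,\dots,ND_{N-1}$ converge to those of $\zeta/f(X)$. The digits of $D_1,\dots,D_{N-1}$ converge to Benford's Law if and only if $f(X)$ is Benford.

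In particular, they converge to Benford's Law if $f$ is continuous almost everywhere and there is a $\delta\in(0,1)$ such that, for all $[\alpha,\beta]\subset[0,1]$,
\begin{equation}\label{eq:grid}
\lim_{\epsilon\to0}\,\limsup_{N\to\infty}\left|\frac{\#\{k\in I:\log_Bf(F^{-1}(kN^{\delta-1}))\bmod1\in[\alpha,\beta]\}}{\#I}-(\beta-\alpha)\right|=0.
\end{equation}
Here $I$ is the set of integers in $[\epsilon N^{1-\delta},(1-\epsilon)N^{1-\delta}]$, and the numerator omits any $k$ for which the logarithm is undefined.
\end{thm}

\begin{rek}
In \cite{MN} equidistribution is assumed for every fixed $\epsilon\in(0,1/2)$, which implies \eqref{eq:grid}. The denominator is printed there as $N^\delta$; the case $[\alpha,\beta]=[0,1]$ shows that it should be $\#I$. We do not need compact support, bounded derivatives, the lower bound on $f(F^{-1}(kN^{\delta-1}))$, or any relation between $\epsilon$ and $\delta$.
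\end{rek}

Normalizing each difference removes the dependence on $f$.

\begin{thm}[Exponential Behavior of All the Normalized Differences]\label{thm:norm}
For any density $f$, the digits of the $N-1$ numbers $Nf(X_{i:N})D_i$ converge to exponential behavior.
\end{thm}

In \S\ref{sec:local} we count empty windows and prove Theorems \ref{thm:unif} and \ref{thm:block}. The same count gives Theorems \ref{thm:all} and \ref{thm:norm} in \S\ref{sec:global}. Theorem \ref{thm:exp} is proved in Appendix \ref{app:exp}.

\section{Proofs of Theorems \ref{thm:unif} and \ref{thm:block}}\label{sec:local}

Given a Borel function $h:\R\to[0,\infty)$, call $(x,x+h(x)]$ the \emph{window} of $x$, and let $q(x)=F(x+h(x))-F(x)$ be its mass. A window is \emph{empty} if it contains none of $X_1,\dots,X_N$.

\begin{lem}\label{lem:windows}
Let $N\ge3$, let $A$ be a Borel set of mass $p=\int_Af(x)\,dx$, and let $S$ be the number of sample points in $A$ whose windows are empty. Then
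\begin{equation}
\E[S]\ =\ N\int_A(1-q(x))^{N-1}f(x)\,dx,\qquad \Var(S)\ \le\ 3Np.
\end{equation}
\end{lem}

\begin{proof}
Put $\mu_j=\int_A(1-q(x))^jf(x)\,dx\le p$. Given $X_1=x$, the other points all miss the window of $x$ with probability $(1-q(x))^{N-1}$. Hence $\E[S]=N\mu_{N-1}$.

Now condition on $X_1=x$ and $X_2=y\ne x$. If the two windows overlap, then the larger of $x,y$ lies in the window of the smaller, and they are not both empty. If they are disjoint, then both are empty with probability at most
\[
(1-q(x)-q(y))^{N-2}\ \le\ (1-q(x))^{N-2}(1-q(y))^{N-2}.
\]
Thus $\E[S(S-1)]\le N(N-1)\mu_{N-2}^2$. Since $(N-1)q(1-q)^{N-2}$ is a binomial probability, it is at most $1$, and so $(N-1)(\mu_{N-2}-\mu_{N-1})\le p$. Therefore
\[
\Var(S)\ \le\ N\mu_{N-1}+N(N-1)\left(\mu_{N-2}^2-\mu_{N-1}^2\right)\ \le\ Np+2Np^2\ \le\ 3Np.\qedhere
\]
\end{proof}

The passage from sizes to digits is routine.

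\begin{lem}\label{lem:digits}
Let $Z>0$ have a continuous distribution function, and let $Y_N$ be random lists of positive numbers. Suppose that, for each $s>0$, the proportion of entries of $Y_N$ exceeding $s$ tends in probability to $\Prob(Z>s)$. Then the digits of $Y_N$ converge to those of $Z$.
\end{lem}

\begin{proof}
Let $\eta_N$ be the supremum, over all intervals, of the absolute difference between the masses given to the interval by $Y_N$ and by $Z$. Finitely many values of $s$ cut the law of $Z$ into pieces as small as we like, so by monotonicity $\eta_N\to0$ in probability. For an arc $J$ and an integer $K\ge1$, the $z\in[B^{-K},B^K]$ with $\log_Bz\bmod1\in J$ form at most $2K+2$ intervals. Hence
\[
d(Y_N,Z)\ \le\ (2K+3)\eta_N+\Prob(Z\notin[B^{-K},B^K]).
\]
Let $N\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
Fix $s>0$ and take $A=\R$ and $h=sL/N$. The window of the largest point is always empty, so exactly $S-1$ of the $ND_i/L$ exceed $s$. As $q=s/N$ on $[0,L-h]$, Lemma \ref{lem:windows} and Chebyshev's inequality give $S/N\to e^{-s}$ in probability. Now apply Lemma \ref{lem:digits}.
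\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
An interval in $R$ of mass $p$ has length at most $p/c$. By uniform continuity and the bound $f\ge c$,
\begin{equation}\label{eq:flat}
f(x)/f(y)\to1\ \text{ as }p\to0,\ \text{ uniformly over all $x,y$ in any such interval.}
\end{equation}

(1) Fix $s\ge0$ and take $A=[a_N,b_N]$ and $h=s/(Nf(a_N))$. By \eqref{eq:flat}, $Nq(x)\to s$ uniformly on $[a_N,b_N-h]$, while the rest of $A$ has mass $O(1/N)=o(p_N)$. By Lemma \ref{lem:windows}, $S/(Np_N)$ has mean $e^{-s}+o(1)$ and variance at most $3/(Np_N)$, so it tends to $e^{-s}$ in probability. The case $s=0$ shows that the number of differences in $A$ is asymptotic to $Np_N$. The number exceeding $h$ is $S$ or $S-1$, and Lemma \ref{lem:digits} applies.

(2) Let $\Delta_0=F(X_{1:N})$ and $\Delta_i=F(X_{i+1:N})-F(X_{i:N})$ for $1\le i\le N-1$. The $F(X_j)$ are independent and uniform on $[0,1]$, so $(\Delta_0,\dots,\Delta_{N-1})$ is uniform on the simplex $\{\Delta_i\ge0,\ \sum\Delta_i\le1\}$. Requiring one coordinate, or two, to exceed $u$ leaves a translate of this simplex scaled by $1-u$, or by $1-2u$. For $i\ne j$ and $0\le u\le1/2$ we thus have
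\[
\Prob(\Delta_i>u)=(1-u)^N,\qquad \Prob(\Delta_i>u,\ \Delta_j>u)=(1-2u)^N\le(1-u)^{2N}.
\]
So the proportion of $N\Delta_k,\dots,N\Delta_{k+n-1}$ exceeding $s$ has mean $e^{-s}+o(1)$ and, for $N\ge2s$, variance at most $1/n$. It therefore tends to $e^{-s}$ in probability.

The mass of $[X_{k:N},X_{k+n:N}]$ has mean $n/(N+1)$, so it tends to $0$ in probability. When this interval lies in $R$, \eqref{eq:flat} shows that the ratios $f(X_{k:N})D_i/\Delta_i$ tend to $1$ in probability, uniformly over the block. As $e^{-s}$ is continuous, on that event we may replace $N\Delta_i$ by $Nf(X_{k:N})D_i$ without changing the limiting proportions. Lemma \ref{lem:digits} completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:all} and \ref{thm:norm}}\label{sec:global}

One calculation covers both theorems. Let $w:\R\to(0,\infty)$ be Borel, fix $s>0$, and take $A=\R$ and $h(x)=s/(Nw(x))$ in Lemma \ref{lem:windows}. Exactly $S-1$ of the numbers $Nw(X_{i:N})D_i$ exceed $s$. Wherever $F'(x)=f(x)$ we have $Nq(x)\to sf(x)/w(x)$. This covers almost every $x$, by Lebesgue's differentiation theorem (for the densities in \cite{MN}, the fundamental theorem of calculus suffices). By dominated convergence,
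\[
\E[S/N]\ \longrightarrow\ \int_\R e^{-sf(x)/w(x)}f(x)\,dx\ =\ \Prob\big(\zeta w(X)/f(X)>s\big).
\]
Since $\Var(S/N)\le3/N$, Chebyshev's inequality and Lemma \ref{lem:digits} show that
\begin{equation}\label{eq:master}
\text{the digits of the }Nw(X_{i:N})D_i\text{ converge to those of }\zeta w(X)/f(X).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The first claim is \eqref{eq:master} with $w=1$. Let $Y$ be Benford. Rescaling a list rotates its logarithms, which does not change its distance from $Y$. By the triangle inequality,
\begin{equation}\label{eq:distance}
d\big((D_i)_{i<N},Y\big)\ =\ d\big((ND_i)_{i<N},Y\big)\ \longrightarrow\ d\big(\zeta/f(X),Y\big)
\end{equation}
in probability. By independence and \eqref{eq:coeff}, the $m$th Fourier coefficient of $\log_B(\zeta/f(X))\bmod1$ is $\gamma_m$ times that of $-\log_Bf(X)\bmod1$. A law on $\R/\Z$ is uniform exactly when its coefficients vanish for all $m\ne0$, and $\Gamma$ has no zeros. So the limit in \eqref{eq:distance} is $0$ if and only if $f(X)$ is Benford.

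Finally, let $f$ be continuous almost everywhere and assume \eqref{eq:grid}. Let $\nu$ be the law of $\log_Bf(X)\bmod1$, and choose $0<\alpha<\beta<1$ that are not atoms of $\nu$. The monotone map $F^{-1}$ carries Lebesgue measure on $(0,1)$ to the law of $X$. Hence, for almost every $u$, the map $F^{-1}$ is continuous at $u$ and $f$ is positive and continuous at $F^{-1}(u)$. It follows that the indicator $\chi$ of
\[
\{u\in(0,1):\ \log_Bf(F^{-1}(u))\bmod1\in[\alpha,\beta]\}
\]
is continuous almost everywhere, and so is Riemann integrable. The fraction in \eqref{eq:grid} is an average of $\chi$ over a grid, and tends to $(1-2\epsilon)^{-1}\int_\epsilon^{1-\epsilon}\chi(u)\,du$. Letting $\epsilon\to0$ gives $\nu([\alpha,\beta])=\beta-\alpha$. As $\nu$ has at most countably many atoms, it is uniform, and $f(X)$ is Benford.
\end{proof}

\begin{exa}
No density with an exactly Benford limit is exhibited in \cite{MN}. One is $f(x)=1/(x\log B)$ on $[1,B]$. Here $\log_BX$ is uniform on $[0,1]$, so $\log_Bf(X)=-\log_BX-\log_B\log B$ is uniform modulo $1$.

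For the Pareto density $f(x)=ax^{-a-1}$ on $[1,\infty)$, with $a>0$, we have instead
\[
\E[f(X)^{it}]\ =\ \frac{a^{it}}{1+it(a+1)/a}\ \ne\ 0\qquad(t\in\R).
\]
The distance from Benford's Law in \eqref{eq:distance} therefore has a positive limit. The oscillation in $N$ discussed in \cite{MN} is the rotation of one fixed non-uniform law by $-\log_BN$.
\end{exa}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Use \eqref{eq:master} with $w=f$ where $f>0$ and $w=1$ elsewhere. Almost surely $f$ is positive at $X$ and at every sample point.
\end{proof}

\begin{rek}\label{rek:zero}
In Theorem \ref{thm:block} we cannot weaken $f\ge c$ to $f>0$. Let $f(x)=2x$ on $(0,1]$. Given their number, the points in $(0,b_N]$, divided by $b_N$, are again a sample from $f$. By Theorem \ref{thm:all}, the digits of their suitably scaled differences converge to those of $\zeta/(2X)$ whenever $Nb_N^2\to\infty$. The first Fourier coefficient of this limit has modulus less than $|\gamma_1|$, so no shift turns it into exponential behavior.
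\end{rek}

\appendix

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

The $m$th Fourier coefficient of $\log_B\zeta\bmod1$ is
\begin{equation}\label{eq:coeff}
\E\big[e^{2\pi im\log_B\zeta}\big]\ =\ \int_0^\infty x^{2\pi im/\log B}e^{-x}\,dx\ =\ \gamma_m.
\end{equation}
The identity $|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)$ (see \cite[8.332]{GR}) gives
\begin{equation}\label{eq:modulus}
|\gamma_m|^2\ =\ \frac{4\pi^2(m/\log B)\,e^{-2\pi^2m/\log B}}{1-e^{-4\pi^2m/\log B}}\qquad(m\ge1).
\end{equation}
As $\gamma_{-m}=\overline{\gamma_m}$, the series $\sum_{m\in\Z}\gamma_me^{-2\pi imb}$ converges uniformly. A finite measure on $\R/\Z$ is determined by its Fourier coefficients, so this continuous function is the density of $\log_B\zeta\bmod1$. This proves \eqref{eq:series}. By \eqref{eq:c1c2} and \eqref{eq:modulus},
\begin{equation}\label{eq:geom}
|\gamma_m|\ \le\ 2\pi c_1e^{-\lambda m}\qquad(m\ge M),
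\end{equation}
and summing a geometric series gives the error bounds.

It remains to insert the constants. Let $B\in[e,10]$, $c_1=\sqrt2$ and $c_2=1/5$. The conditions hold because $e^{-4\pi^2/\log10}<1/2$, $\log x\le x/e\le2x/5$ for $x>0$, and $\lambda>4$. The error in \eqref{eq:tail} is then at most $8\pi e^{-\lambda M}$. This is less than $6.32\cdot10^{-7}$ for $(B,M)=(e,2)$, and less than $8.5\cdot10^{-5}$ for $(B,M)=(10,3)$. Integration over $[a,b]$ does not increase the error, and it turns the $m$th term of \eqref{eq:series} into
\[
\frac{2|\gamma_m|}{\pi m}\cos\big(\pi m(a+b)-\arg\gamma_m\big)\sin\big(\pi m(b-a)\big).
\]
We obtain \eqref{eq:basee} and \eqref{eq:baseten} on defining the constants by $\gamma_1=re^{i(\theta-\pi/2)}$ for $B=e$, and by $\gamma_1=r_1e^{i(\pi/2-\theta_1)}$ and $\gamma_2=r_2e^{i(3\pi/2-\theta_2)}$ for $B=10$. The stated decimals come from evaluating $\Gamma$ at these three points. \hfill$\Box$

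\section{Checking the corrections to Theorem \ref{thm:exp}}\label{app:corr}

Nothing above depends on this appendix, which explains why our statement departs from the one in \cite{MN}.

We begin with the signs. The leading decimal digit of $\zeta$ is $1$ with probability $\sum_{k\in\Z}(e^{-10^k}-e^{-2\cdot10^k})\approx0.3297$. This agrees with \eqref{eq:baseten}, whereas the opposite sign of $\theta_1$ gives $0.3048$. In \eqref{eq:basee} with $[a,b]=[0,1/2]$, reversing the sign of $\pi(a+b)$ changes the value by $(4r/\pi)\cos\theta\approx10^{-4}$, far more than the error term allows.

Next we show that the side condition in \eqref{eq:tail} cannot be replaced by $1-e^{-\lambda M}\ge1/\sqrt2$. Take $\log B=15$, $c_1=1.01$ and $c_2=0.185$. Then that condition and \eqref{eq:c1c2} hold for every $M\ge2$. Let $M=41$ and $G=2\pi\sqrt{41/15}\,e^{-41\pi^2/15}$. We have $2\pi c_1e^{-41\lambda}<1.02\,G$, so \eqref{eq:tail} would bound the error by $2.9\,G$. From \eqref{eq:modulus} and \eqref{eq:geom},
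\[
2^{-k}G\ \le\ |\gamma_{41+k}|\ \le\ 1.02\,(0.53)^kG\qquad(k\ge0).
\]
Let $\phi(t)$ be a continuous argument of $\Gamma(1+it)$. The series $(\log\Gamma)''(z)=\sum_{n\ge0}(z+n)^{-2}$ gives $|\phi''(t)|\le\sum_{n\ge1}(n^2+t^2)^{-1}\le\pi/(2t)$ for $t>0$. The phases of the discarded terms,
\[
\psi_k\ =\ \phi\big(2\pi(41+k)/15\big)-2\pi(41+k)b\qquad(k\ge0),
\]
thus have second differences at most $\pi^2/615<0.02$ in absolute value. By periodicity we may let $b$ range over $\R$. The $b$ with $\psi_0\in\pi\Z$ are spaced $1/82$ apart, so for one of them $|\psi_1-\psi_0|\le\pi/82<0.04$. For this $b$ we have $|\psi_k-\psi_0|\le0.04k+0.01k(k-1)$. Hence $\cos(\psi_k-\psi_0)$ exceeds $0.98$ for $k\le3$ and is positive for $k\le10$. The error is therefore at least
\[
2G\Big(0.98\cdot\frac{15}{8}-1.02\sum_{k\ge11}(0.53)^k\Big)\ >\ 3.6\,G,
\]
which exceeds $2.9\,G$.

\end{document}
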